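# Total Traffic of Passivity-Based Resource Allocation over Time-varying Balanced Digraphs: Quadratic or Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much resource changes hands, in total, while the passivity-based allocation algorithm of Su, Li, Gupta and Chesi runs over a time-varying balanced digraph with $N$ nodes. The costs are smooth and strongly convex, and the normalized coupling gain is at most a constant $b<1/2$. We show that the total traffic is at most $C^N$ times the initial error, with no connectivity or dwell-time assumption. For quadratic costs with Hessians in a given finite set, we determine the worst-case order. It is $\Theta(N^2)$ if the Hessians commute and $b\le 1/4$, and $e^{\Theta(N)}$ otherwise. Exponential traffic occurs even on bounded-degree networks that activate one bidirectional link at a time. The exponential upper bound, and the lower bound for noncommuting Hessians, extend to periodic communication under the corresponding sampled gain condition.

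## I. Introduction

In distributed resource allocation, $N$ nodes divide fixed amounts of $m$ resources so as to minimize the sum of their convex costs. Many algorithms do this by trading, with resource moving toward nodes of higher marginal cost [2], [3]. Su, Li, Gupta and Chesi [1] study a continuous-time algorithm of this kind. They show that each node is input feed-forward passive (IFP) and derive local gain conditions for continuous and intermittent communication. Related IFP conditions appear in [4], [5].

The graph in [1] may stay disconnected for arbitrarily long periods, so no convergence rate in time is possible. There is, however, a natural cost that ignores idle time: the total amount of resource that is moved. Passivity bounds the integral of the *squared* flows, which does not bound the integral of the flows. Is the total traffic finite for every schedule, and how large can it be?

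This quantity has been studied for averaging dynamics. For fixed load-balancing schemes it is the local divergence of Rabani, Sinclair and Wanka [6]. Hendrickx and Tsitsiklis [7] prove that it is finite for cut-balanced consensus. It is also the case $s=1$ of Chazelle's total $s$-energy [8], which can be exponential for general bidirectional averaging and is polynomial for reversible systems. The arguments in [7], [8] use the fact that each agent moves toward a convex combination of its neighbors. Here that property fails, because the nodes have second-order dynamics and their Hessians mix the resources.

Outside averaging, Güntürk and Thao [9] bound the path length of arbitrary products of relaxed projections onto finitely many subspaces, under a regularity condition. This gives finiteness for instantaneous pairwise trades with quadratic costs. It does not cover nonquadratic costs, directed links or node dynamics. We are not aware of a schedule-independent traffic bound in that setting.

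Let $b<1/2$ bound the normalized gain that appears in the condition of [1]. For smooth, strongly convex costs we prove the following.

1. The traffic is at most exponential in $N$, for every balanced schedule and any number of resources.
2. It is $O(N^2)$ if $b\le1/4$, the costs have Lipschitz Hessians and are separable in a common orthonormal basis, and the nodes start at rest.
3. It can be exponential with identical quadratic costs whenever $b>1/4$. It can also be exponential for every $b>0$ with any two noncommuting Hessians.

Thus the gain range certified by passivity contains a second threshold at exactly half its length. With several resources, no reduction of the gain rules out exponential traffic.

Section II states the problem. Section III-A gives the general bound, Sections III-B and III-C treat the two regimes, and Section III-D covers periodic communication. Section IV works out an example and Section V concludes. The theorems are proved in the Appendix.

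## II. Preliminaries and Problem Formulation

**Notation.** The node set is $\mathcal I=\{1,\dots,N\}$ and $\|\cdot\|$ is the Euclidean norm. Node $i$ receives from node $j$ with weight $a_{ij}(t)\ge0$, and $d^i_{in}=\sum_j a_{ij}$. The graph is balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case, for any numbers $\phi_1,\dots,\phi_N$,
$$\sum_{i,j}a_{ij}(\phi_j-\phi_i)=0.\tag{1}$$

**The algorithm.** The task is to minimize $\sum_if_i(x_i)$ over $x_i\in\mathbb R^m$ subject to $\sum_ix_i=\sum_id_i$.

**Assumption 1.** Each $f_i$ is $C^2$ and $\underline l I\le\nabla^2f_i\le l_iI$, where $0<\underline l\le l_i\le\bar l$.

The uniform lower bound $\underline l$ is not assumed in [1]. Let $h_i=(\nabla f_i)^{-1}$, and let $\lambda^*$ be the common value of the gradients at the optimum. For $\alpha,\beta>0$, the algorithm of [1] is
$$\dot\lambda_i=-\alpha(h_i(\lambda_i)-d_i)-\gamma_i,\qquad \dot\gamma_i=-u_i,\qquad u_i=\beta\sum_ja_{ij}(t)(\lambda_j-\lambda_i).\tag{2}$$
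We call $\lambda_i$ the *price* and $q_i=d_i-\gamma_i/\alpha$ the *quota* of node $i$. Then
$$\dot\lambda_i=\alpha\,(q_i-h_i(\lambda_i)),\qquad \alpha\dot q_i=u_i .\tag{3}$$
On a balanced graph the total quota is conserved. A node *rests at* $x$ if $q_i=x$ and $\lambda_i=\nabla f_i(x)$. The network *starts at rest* if each node $i$ initially rests at $d_i$. Put $\tau_i=l_i/\alpha$.

**Assumption 2.** The weights are measurable, the graph is balanced at all times, and for some $0<b<1/2$,
$$\beta\tau_i^2d^i_{in}(t)\le b\qquad\text{for all } i,t.$$

This is the gain condition of [1, Corollary 1] with a uniform margin. Unless stated otherwise, $C,c_1,c_2,\dots$ are positive constants depending only on $\alpha,\beta,\underline l,\bar l,b$.

**Input feed-forward passivity.** Write $z_i=\dot\lambda_i$ and $B_i=\alpha\nabla h_i(\lambda_i)$. Then
$$\dot z_i=-B_iz_i+u_i,\qquad \tau_i^{-1}I\le B_i\le(\alpha/\underline l)I.\tag{4}$$
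Let $J_i$ be the dual cost, so that $\nabla J_i=h_i-d_i$. For a reference price $p\in\mathbb R^m$, set $y_i=\lambda_i-p$ and
$$V_i(p)=\tau_i\|z_i\|^2+y_i^Tz_i+\alpha\big(J_i(p)-J_i(\lambda_i)+\nabla J_i(\lambda_i)^Ty_i\big).$$
This is the storage function of [1], with $\lambda^*$ replaced by an arbitrary $p$.

**Lemma 1.** Under Assumption 1, for every fixed $p$,
$$c_1(\|y_i\|^2+\|z_i\|^2)\le V_i\le c_2(\|y_i\|^2+\|z_i\|^2),\qquad \|\nabla_{(\lambda_i,z_i)}V_i\|^2\le CV_i,\tag{5}$$
$$\dot V_i\le-\|z_i\|^2+(y_i+2\tau_iz_i)^Tu_i.\tag{6}$$

**Proof.** The last term of $V_i$ lies between $\|y_i\|^2/(2\tau_i)$ and $\alpha\|y_i\|^2/(2\underline l)$, and its gradient in $\lambda_i$ is $B_iy_i$. The form $\tau_i\|z\|^2+y^Tz+\|y\|^2/(2\tau_i)$ is positive definite, which gives (5). By (4),
$$\dot V_i=\|z_i\|^2-2\tau_iz_i^TB_iz_i+(y_i+2\tau_iz_i)^Tu_i,$$
which gives (6). $\square$

**Problem formulation.** Let $\delta_{ij}=\|\lambda_j-\lambda_i\|$. The *total traffic* is
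$$\mathcal T=\beta\int_0^\infty\sum_{i,j}a_{ij}\delta_{ij}\,dt\ \ge\ \alpha\sum_i\int_0^\infty\|\dot q_i\|\,dt.\tag{7}$$
On undirected graphs, $\mathcal T/(2\alpha)$ is the volume of quota carried by all links together. We seek the worst-case growth of $\mathcal T$ with $N$.

## III. Main Results

### A. A Bound for All Balanced Schedules

The square root of a storage function decreases in proportion to the traffic only on links whose price gap is comparable to that square root. To account for much smaller gaps, we measure storage within clusters.

For a partition $\mathcal P$ of $\mathcal I$, write $i\sim j$ if $i$ and $j$ lie in the same block. Otherwise we say that $\mathcal P$ *separates* them. Define
$$e_{\mathcal P}=\Big(\sum_{S\in\mathcal P}\ \min_{p_S}\sum_{i\in S}V_i(p_S)\Big)^{1/2}.$$
By (5), the minima are attained, and $e_{\mathcal P}$ is Lipschitz in $(\lambda,z)$ with a constant independent of $N$. For a constant $Q\ge4$, give each partition the weight
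$$W(\mathcal P)=\frac1{Q\sqrt N}\prod_{S\in\mathcal P}Q\sqrt{|S|}.$$
The factors $\sqrt{|S|}$ remove all dependence on block sizes from the next lemma. This is what keeps the final bound at $C^N$ instead of $N^{O(N)}$.

**Lemma 2.** Under Assumption 1, $Q$ can be chosen independently of $N$ so that the following holds. If $\mathcal P$ separates $i$ and $j$, and $\mathcal P'$ is obtained by merging their blocks, then
$$W(\mathcal P')\le\tfrac12W(\mathcal P),\qquad W(\mathcal P')e_{\mathcal P'}\le\tfrac12W(\mathcal P)(e_{\mathcal P}+\delta_{ij}).\tag{8}$$
In particular $1\le W(\mathcal P)\le Q^N$, and only the one-block partition has weight $1$.

**Proof.** Call the two blocks $S,S'$, with $|S'|\le|S|$. Put $\sigma=|S||S'|/(|S|+|S'|)$, so that $\sigma\ge|S'|/2\ge1/2$. By (5), the minimizing prices satisfy
$$\|p_S-p_{S'}\|\le\delta_{ij}+2e_{\mathcal P}/\sqrt{c_1}.$$
Using $p_S$ for the merged block gives
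$$e_{\mathcal P'}^2\le(1+2c_2/c_1)e_{\mathcal P}^2+2c_2|S'|\,\|p_S-p_{S'}\|^2\le c_3^2\,\sigma\,(e_{\mathcal P}+\delta_{ij})^2 .$$
Since $W(\mathcal P')=W(\mathcal P)/(Q\sqrt\sigma)$, the choice $Q=\max\{4,2c_3\}$ proves (8). Every partition lies on a chain of merges from the singleton partition to the one-block partition, which gives the last claim. $\square$

Call a time $t>0$ *regular* if the state and all $e_{\mathcal P}$ are differentiable at $t$ and (2) holds there. Almost every time is regular. Put
$$D_{\mathcal P}=\sum_{i\sim j}a_{ij}\delta_{ij}^2,\qquad X_{\mathcal P}=\sum_{i\not\sim j}a_{ij}\delta_{ij}.$$

**Lemma 3.** Let Assumptions 1 and 2 hold. Suppose that, at a regular time, $e_{\mathcal P}\le\delta_{ij}$ for all pairs separated by $\mathcal P$. Then
$$\dot e_{\mathcal P}\le-c_4\frac{\|z\|^2+D_{\mathcal P}}{e_{\mathcal P}}+c_5X_{\mathcal P},\tag{9}$$
where the fraction is read as $0$ if $e_{\mathcal P}=0$.

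**Proof.** We drop the subscript $\mathcal P$. If $e=0$, then $\dot e=0$ because $e$ is nonnegative. Otherwise, freeze the minimizing prices and let $y_i=\lambda_i-p_S$ for $i\in S$. The function $\sum_iV_i$ touches $e^2$ from above at the given time, so their derivatives agree there.

Split $u_i=u_i^{in}+u_i^{ex}$ according to whether $j\sim i$. By (5),
$$\sum_i(y_i+2\tau_iz_i)^Tu_i^{ex}\le CeX.$$
For separated pairs, $\|y_i\|^2\le e^2/c_1\le e\delta_{ij}/c_1$. Together with (1), this gives
$$\begin{aligned}\sum_iy_i^Tu_i^{in}&=\frac\beta2\sum_{i\sim j}a_{ij}\big(\|y_j\|^2-\|y_i\|^2-\delta_{ij}^2\big)\\&\le-\frac\beta2D+\frac\beta2\sum_{i\not\sim j}a_{ij}\|y_i\|^2\ \le\ -\frac\beta2D+CeX .\end{aligned}\tag{10}$$
The Cauchy–Schwarz inequality and Assumption 2 give $\sum_i\tau_i^2\|u_i^{in}\|^2\le b\beta D$. With $\theta=\sqrt{2b}<1$, it follows that
$$\sum_i2\tau_iz_i^Tu_i^{in}\le\theta\|z\|^2+\theta\beta D/2.$$
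Summing (6) now yields $2e\dot e\le-(1-\theta)(\|z\|^2+\beta D/2)+CeX$. $\square$

Define the initial error by
$$\mathcal E_0=\Big(\sum_i\big(\|\lambda_i(0)-\lambda^*\|^2+\|z_i(0)\|^2\big)\Big)^{1/2}.$$

**Theorem 1.** Under Assumptions 1 and 2, every solution of (2) satisfies
$$\mathcal T+\sum_i\int_0^\infty\|\dot\lambda_i\|\,dt\le C^N\mathcal E_0 .$$
The constant $C$ does not depend on $N$, $m$ or the schedule.

**Proof.** See the Appendix. $\square$

**Remark 1.** Prices and quotas therefore have finite variation, and the network converges to a state of rest. The limiting prices of $i$ and $j$ agree whenever $\int_0^\infty a_{ij}\,dt=\infty$. If such links connect the network and $\sum_i\gamma_i(0)=0$, the limit is optimal.

### B. The Quadratic Regime

Call the costs *jointly separable* if, in one common orthonormal basis, each $f_i$ is a sum of functions of single coordinates. This is automatic when $m=1$. For quadratic costs it means that the Hessians commute.

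**Theorem 2.** Let Assumptions 1 and 2 hold with $b\le1/4$. Suppose that the costs are jointly separable and that each $\nabla h_i$ is $M$-Lipschitz. If the network starts at rest with $\max_i\|\lambda_i(0)-\lambda^*\|\le\rho$, then
$$\mathcal T\le C\,m\,N^2\rho\,(1+M\rho).$$

**Proof.** See the Appendix. $\square$

Under Assumption 1, $\nabla h_i$ is Lipschitz exactly when $\nabla^2f_i$ is. Quadratic costs have $M=0$.

### C. The Exponential Regime

Consider nodes of two types $s\in\{1,2\}$, with costs $\frac12x^TH_sx$, where $H_s>0$. Take $l_i=\|H_s\|$ for a node of type $s$. Assume one of the following:

- **(A)** $H_1=H_2$ and $b>1/4$;
- **(B)** $H_1H_2\ne H_2H_1$.

Constants in this subsection may also depend on $H_1,H_2$. Every active link is bidirectional with weight $a=b\alpha^2/(\beta\max_s\|H_s\|^2)$. Assumption 2 then holds if only one link is active at a time.

In case (A), let $U$ be the line spanned by an eigenvector for the largest eigenvalue of $H_1$. In case (B), let $U$ be the orthogonal complement of the span of all common eigenvectors of $H_1,H_2$. In both cases $U$ is nonzero and invariant under $H_1$ and $H_2$. In case (B) it contains no common eigenvector.

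The next lemma shows that a node can hand out its quota in packets whose sizes add up to more than the size of the quota.

**Lemma 4.** In cases (A) and (B), there exist $\eta>0$, $\epsilon>0$, an integer $R$ and norms $G_1,G_2$ on $U$ with the following property. Let a node of type $s$ rest at $x\in U$. Link it in turn, for time $\epsilon$ each, to $R$ distinct receivers resting at $0$. Their types $s_1,\dots,s_R$ can be chosen so that the quotas $v_1,\dots,v_R\in U$ they receive satisfy
$$\sum_{r=1}^RG_{s_r}(v_r)\ge(1+\eta)\,G_s(x).\tag{11}$$

**Proof.** First suppose that the partner's price is held at $0$. By (3), the sender's quota follows the *ideal curve*
$$\ddot q+\alpha H_s^{-1}\dot q+\beta a\,q=0,\qquad q(0)=x,\quad \dot q(0)=-\frac{\beta a}{\alpha}H_sx .\tag{12}$$
This curve tends to $0$ exponentially. Its length exceeds $\|x\|$ unless it moves monotonically along the segment from $x$ to $0$.

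Let $x\in U\setminus\{0\}$. In case (A), equation (12) reads $\tau^2\ddot q+\tau\dot q+bq=0$ with $\tau=\|H_1\|/\alpha$. Since $b>1/4$, the curve overshoots $0$. In case (B), there is a type $s$ for which $x$ is not an eigenvector of $H_s$, and then the curve leaves the segment at once.

By compactness and exponential decay, there are $\eta,t_1>0$ such that the norms $G_s(x)=\int_0^{t_1}\|\dot q\|\,dt$ satisfy
$$\max_sG_s(x)\ge(1+2\eta)\|x\|\qquad(x\in U).\tag{13}$$

Now use actual receivers, with $\epsilon=t_1/R$. The following estimates are uniform in $R$ and in the types. By Grönwall's inequality, the states of the sender and the current receiver are $O(\|x\|)$ on $[0,t_1]$. Each receiver starts at $0$, so its price is $O(\epsilon\|x\|)$ while it is linked. The sender's state and outflow therefore differ from the ideal ones by $O(\epsilon\|x\|)$. Hence
$$v_r=\bar v_r+O(\epsilon^2\|x\|),\qquad \bar v_r=-\epsilon\dot q(r\epsilon),\tag{14}$$
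where $q$ is the ideal curve.

The vectors $\bar v_r$ do not depend on the receivers' types. By (13), we may choose $s_r$ with $G_{s_r}(\bar v_r)\ge(1+2\eta)\|\bar v_r\|$. Since $\sum_r\|\bar v_r\|=G_s(x)+O(\epsilon\|x\|)$, we obtain
$$\sum_rG_{s_r}(v_r)\ge(1+2\eta)G_s(x)-O(\epsilon\|x\|).$$
This proves (11) for large $R$. $\square$

The packets can be processed one after another by the same downstream nodes. A bounded number of additional nodes thus multiplies the traffic by $1+\eta$.

**Theorem 3.** Let $0<b<1/2$, and let (A) or (B) hold. There are $c>0$ and $\Delta$ such that, for all large $N$, there is a network of $N$ nodes of the two types with the following properties.

1. It starts at rest, $\lambda^*=0$, two initial prices have norm $1$, and the others are $0$.
2. Its links form a connected undirected graph of maximum degree at most $\Delta$.
3. Its schedule is piecewise constant and satisfies Assumption 2. At most one link is active at a time, and every link is active for infinite total time.
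4. Its traffic satisfies $\mathcal T\ge e^{cN}$.

**Proof.** See the Appendix. $\square$

Let $\mathcal H$ be a nonempty finite set of positive definite $m\times m$ matrices. Consider all $N$-node networks with quadratic costs, $\nabla^2f_i\in\mathcal H$ and $l_i=\|\nabla^2f_i\|$, that start at rest with $\max_i\|\lambda_i(0)-\lambda^*\|\le1$. Let $\mathcal T_N$ be the supremum of $\mathcal T$ over these networks and all schedules satisfying Assumption 2.

**Corollary 1.** For fixed $\alpha,\beta,\mathcal H$ and $0<b<1/2$,
$$\mathcal T_N=\begin{cases}\Theta(N^2)&\text{if the matrices in }\mathcal H\text{ commute and }b\le1/4,\\ e^{\Theta(N)}&\text{otherwise.}\end{cases}$$

**Proof.** By Theorems 1–3, only the quadratic lower bound remains. Take identical costs $\frac12x^THx$ on a fixed path with admissible weights, and choose $x$ with $\|Hx\|=1$. Give demand $x$ to the first $\lfloor N/2\rfloor$ nodes, $-x$ to the last $\lfloor N/2\rfloor$, and $0$ to a middle node if there is one. By Remark 1, all quotas tend to $0$. For $k\le N/2$, the $k$-th link therefore carries the net quota $kx$. Summing over $k$ gives the claim. $\square$

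### D. Periodic Discrete-time Communication

In the periodic scheme of [1], the input on $[kT_s,(k+1)T_s)$ is held at
$$u_i=\beta\sum_ja_{ij}(k)\big(\lambda_j(kT_s)-\lambda_i(kT_s)\big).$$
The traffic is $\bar{\mathcal T}=\beta T_s\sum_k\sum_{i,j}a_{ij}(k)\delta_{ij}(kT_s)$. Constants may now also depend on $T_s$.

**Assumption 3.** The sampled graphs are balanced, and $\beta(\tau_i^2+T_s\tau_i)d^i_{in}(k)\le b$ for all $i,k$, where $0<b<1/2$.

This is the gain condition of [1, Corollary 2] with a uniform margin.

**Theorem 4.** For the periodic scheme:

(a) Under Assumptions 1 and 3,
$$\bar{\mathcal T}+T_s\sum_k\sum_i\|z_i(kT_s)\|\le C^N\mathcal E_0.$$

(b) In case (B), Theorem 3 holds with $\bar{\mathcal T}$ and Assumption 3 in place of $\mathcal T$ and Assumption 2.

**Proof.** See the Appendix. $\square$

## IV. Example

The example in [1] has $\alpha=1$. Its costs $f_1$ and $f_3$ have Hessians
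$$H_1=\begin{pmatrix}2&1/2\\1/2&1\end{pmatrix},\qquad H_2=\begin{pmatrix}1/2&0\\0&2\end{pmatrix}.$$
Linear terms in the costs can be absorbed into the demands. Suppose that all in-degrees are at most $1$.

First let every node have cost $f_1$. Then $l_i=(3+\sqrt2)/2$ and $b\approx4.871\beta$, so passivity certifies gains up to $\beta\approx0.1026$. By Corollary 1, the worst-case traffic is quadratic up to $\beta\approx0.0513$ and exponential on the rest of that range.

The amplification in the exponential range can be computed. Put $\nu=\sqrt{4b-1}$. The first overshoot of the ideal curve (12) has size $\sqrt b\,e^{-(\pi-\arctan\nu)/\nu}\|x\|$, and successive extrema shrink by the factor $e^{-\pi/\nu}$. The length of the curve divided by $\|x\|$ is therefore
$$1+\frac{2\sqrt b\,e^{-(\pi-\arctan\nu)/\nu}}{1-e^{-\pi/\nu}}.$$
For $\beta=0.09$ this is about $1.083$.

Now allow both costs. Since $H_1H_2\ne H_2H_1$, the worst-case traffic is exponential for every positive gain in the certified range. The same holds for periodic communication in its certified range.

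## V. Conclusion

For smooth, strongly convex costs, the IFP gain condition with a uniform margin bounds the total traffic independently of the schedule. For quadratic costs from a finite family, the worst case is either quadratic or exponential in the number of nodes. It is quadratic exactly when the Hessians commute and the gain is at most half of the passivity limit.

The bases of our exponential upper and lower bounds do not match. We have also not settled whether a polynomial bound survives without the Lipschitz assumption of Theorem 2, where the single-resource threshold lies under sampling, or how the event-triggered scheme of [1] behaves.

## Appendix

### Proof of Theorem 1

Let $n=\lceil N\log_2Q\rceil$ and $K=\max\{4,\,16(2c_5+1)/c_4\}$. Define
$$\mu_r=\min\{W(\mathcal P)e_{\mathcal P}:\ W(\mathcal P)\le2^r\},\qquad \Phi=\sum_{r=0}^nK^{n-r}\mu_r .$$
Geometrically weighted potentials are used in [7], where the index is the rank of a scalar state. Here the index limits the weight of a partition.

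The $\mu_r$ are nonincreasing in $r$ and locally Lipschitz in time. Fix a regular time at which all of them are differentiable. Choose minimizers $\mathcal P_r$ and put $W_r=W(\mathcal P_r)$. Note that $\mathcal P_0$ has one block.

*Step 1: minimizers are well separated.* Suppose that $\mathcal P_r$ separates $i$ and $j$. By Lemma 2, merging their blocks gives a partition of weight at most $2^{r-1}$. Thus
$$W_re_{\mathcal P_r}=\mu_r\le\mu_{r-1}\le\tfrac12W_r(e_{\mathcal P_r}+\delta_{ij}).$$
It follows that
$$e_{\mathcal P_r}\le\delta_{ij},\qquad \mu_{r-1}\le2^r\delta_{ij}.\tag{15}$$
So Lemma 3 applies to every $\mathcal P_r$. Since $W_re_{\mathcal P_r}$ touches $\mu_r$ from above, their derivatives agree, and
$$\dot\Phi\le\sum_{r=0}^nK^{n-r}\Big[-c_4\frac{W_r^2}{\mu_r}\big(\|z\|^2+D_{\mathcal P_r}\big)+c_52^rX_{\mathcal P_r}\Big].\tag{16}$$
The negative term is omitted when $\mu_r=0$.

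*Step 2: the dissipation weights are large.* If $\mu_r>0$, then
$$\sum_{s=0}^rK^{n-s}\frac{W_s^2}{\mu_s}\ge\frac{K^{n-r}4^{r-1}}{\mu_r}.\tag{17}$$
To see this, let $s$ be the least index with $\mu_s=\mu_r$. Then $W_s>2^{s-1}$. This is clear for $s=0$, and otherwise its failure would give $\mu_{s-1}=\mu_s$. Since $K\ge4$, the term with this index alone proves (17).

*Step 3: pairs separated at some level.* Pairs with $\delta_{ij}=0$ contribute nothing to (16). Let $\delta_{ij}>0$, and let $r\ge1$ be the first level at which $i$ and $j$ are separated. They share a block at all lower levels, so $\mu_{r-1}>0$. By (15) and (17), the coefficient of $a_{ij}$ in (16) is at most
$$-c_4\delta_{ij}^2\frac{K^{n-r+1}4^{r-2}}{2^r\delta_{ij}}+c_5\delta_{ij}\sum_{s=r}^nK^{n-s}2^s\le K^{n-r}2^r\delta_{ij}\Big(-\frac{c_4K}{16}+2c_5\Big)\le-\delta_{ij}.$$

*Step 4: the remaining terms.* Let $D_*=\sum a_{ij}\delta_{ij}^2$ and $X_*=\sum a_{ij}\delta_{ij}$, both summed over the pairs that no $\mathcal P_r$ separates. If $\mu_n=0$, then $z=0$ and $X_*=0$.

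Otherwise, the singleton partition gives $0<\mu_n\le2^n\sqrt{c_2}\|z\|$. By (17), the terms of (16) not used in Step 3 total at most
$$-\frac{c_42^n}{4\sqrt{c_2}}\cdot\frac{\|z\|^2+D_*}{\|z\|}\le-\frac{c_42^n}{8\sqrt{c_2}}\big(\|z\|+\sqrt{D_*}\big).$$
Assumption 2 bounds the degrees, so $X_*\le C\sqrt{ND_*}$. Also $\sum_i\|z_i\|\le\sqrt N\|z\|$ and $2^n\ge\sqrt N$.

Steps 3 and 4 together give, almost everywhere,
$$\dot\Phi\le-c_6\Big(\sum_{i,j}a_{ij}\delta_{ij}+\sum_i\|z_i\|\Big).$$
Finally, $\Phi\ge0$ and $\Phi(0)\le2K^n\mu_0(0)\le2K^n\sqrt{c_2}\,\mathcal E_0$. Since $n=O(N)$, integration completes the proof. $\square$

### Proof of Theorem 2

The coordinates decouple in the common basis, and the traffic is at most the sum of the coordinate traffics. We may therefore take $m=1$. Translate prices so that $\lambda^*=0$.

*Step 1: a first-order network.* We split each node into two first-order states, a standard device for second-order consensus (compare [10]). Put
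$$\xi_i=\lambda_i+2\tau_iz_i,\qquad w_i(\sigma)=\alpha h_i'(\sigma)-\frac1{2\tau_i}\ge\frac1{2\tau_i},\qquad \kappa_i=\frac{w_i(\lambda_i)}{2\tau_i}.$$
By (4),
$$\begin{aligned}w_i(\lambda_i)\dot\lambda_i&=\kappa_i(\xi_i-\lambda_i),\\ \frac1{2\tau_i}\dot\xi_i&=\beta\sum_ja_{ij}(\lambda_j-\xi_i)+(\kappa_i-\beta d^i_{in})(\lambda_i-\xi_i).\end{aligned}$$
Because $b\le1/4$, we have $\kappa_i\ge1/(4\tau_i^2)\ge\beta d^i_{in}$. All coefficients are therefore nonnegative. Both $\lambda_i$ and $\xi_i$ have in-degree and out-degree $\kappa_i$.

Rename the $2N$ states $\zeta_r$. The system takes the form
$$w_r(\zeta_r)\dot\zeta_r=\sum_s\hat a_{rs}(\zeta_s-\zeta_r),$$
where $\hat a$ is balanced. Each $w_r$ is $\alpha M$-Lipschitz and takes values between $\underline w=\alpha/(2\bar l)$ and $\alpha/\underline l$. The triangle inequality through $\xi_i$, together with $\beta d^i_{in}\le\kappa_i$, gives
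$$\beta\sum_{i,j}a_{ij}\delta_{ij}\le\sum_{r,s}\hat a_{rs}|\zeta_s-\zeta_r|.\tag{18}$$

*Step 2: a weighted sum of distances.* Define the nonnegative function
$$\Psi=\sum_{r<s}\Big|\int_{\zeta_s}^{\zeta_r}w_r(\sigma)w_s(\sigma)\,d\sigma\Big|+2N\alpha M\sum_r\int_0^{\zeta_r}\sigma w_r(\sigma)\,d\sigma .$$
With $\operatorname{sgn}0=0$, for almost every $t$,
$$\dot\Psi=\sum_r\psi(\zeta_r)\,w_r(\zeta_r)\dot\zeta_r,\qquad \psi(\sigma)=\sum_s\big[w_s(\sigma)\operatorname{sgn}(\sigma-\zeta_s)+\alpha M\sigma\big].$$
Every summand of $\psi$ is nondecreasing. The $r$-th summand jumps by at least $\underline w$ on each side of $\zeta_r$. Hence a primitive $\phi$ of $\psi$ satisfies
$$\psi(\zeta_r)(\zeta_s-\zeta_r)\le\phi(\zeta_s)-\phi(\zeta_r)-\underline w|\zeta_s-\zeta_r| .$$
Multiply by $\hat a_{rs}$ and sum. The terms in $\phi$ cancel by (1), so (18) gives $\underline w\,\mathcal T\le\Psi(0)$. At rest $\xi_i(0)=\lambda_i(0)$, and hence $\Psi(0)\le CN^2\rho(1+M\rho)$. $\square$

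### Proof of Theorem 3

*The network.* Take $R$ from Lemma 4 and let $n=\lfloor N/(4R)\rfloor-1$. Form layers $0,\dots,n$. Each layer contains $R$ original nodes of each type, and every original has a twin of the same type in that layer.

Join each original to its twin. Between consecutive layers, join all originals to all originals and all twins to all twins. Attach any leftover nodes as a path. The maximum degree is at most $4R+2$.

*A recursive procedure.* For now we allow steps of infinite duration, whose outcome is the limiting state. There are two kinds.

- If no link is active, each node comes to rest at its current quota.
- If twins with opposite quotas are linked, both come to rest at $0$, by Remark 1.

Suppose that all nodes are at rest. Suppose also that an original $i$ of type $s$ in layer $k$ rests at $x\in U$, its twin rests at $-x$, and all later layers rest at $0$. Define the procedure $\mathrm{Empty}(i)$ as follows. If $k=n$, link $i$ to its twin until both rest at $0$. If $k<n$, perform these steps.

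1. Apply Lemma 4 to $i$, with originals of layer $k+1$ as receivers.
2. Repeat the same sequence of links with their twins, starting from the twin of $i$. By linearity, these twins receive $-v_1,\dots,-v_R$.
3. Wait until all nodes are at rest. Then link $i$ to its twin until both rest at $0$.
4. Call $\mathrm{Empty}$ on each of the $R$ receivers in turn.

By backward induction on $k$, the procedure returns $i$, its twin and all later layers to rest at $0$, and changes no other node. The precondition of each recursive call therefore holds.

By (11), the quotas $v$ emptied in layer $n$, at nodes of types $s(v)$, satisfy
$$\sum_vG_{s(v)}(v)\ge(1+\eta)^{n-k}G_s(x).\tag{19}$$

Choose $x\in U$ with $\|H_1x\|=1$. Give demands $x$ and $-x$ to a type-1 original in layer $0$ and its twin, and demand $0$ to all other nodes. Start at rest and run the procedure. By (19) and equivalence of norms, the quota changes during the emptying steps of layer $n$ have total size at least $c'(1+\eta)^n$, with $c'>0$ independent of $N$.

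*Finite durations.* The procedure has finitely many steps. Keep its sequence of links and replace every infinite duration by $L$. Each step is a linear map of the state, and these maps converge to the ideal ones as $L\to\infty$. So the states at the beginning and end of every step converge as well.

For large $L$, inequality (7) gives $\mathcal T\ge\frac12\alpha c'(1+\eta)^n$. This is at least $e^{cN}$ for a suitable $c>0$ and all large $N$. After the procedure, activate all links cyclically forever. $\square$

### Proof of Theorem 4

(a) A superscript $+$ denotes the value at the next sampling instant. The proof of [1, Theorem 3] shows that, for any held input, $\bar V_i=V_i/T_s+\|z_i\|^2/2$ satisfies
$$\bar V_i^+-\bar V_i\le y_i^Tu_i+(\tau_i^2+T_s\tau_i)\|u_i\|^2 .$$
That proof does not use optimality of the reference price, so it applies to every $p$.

From (4) we have $\tau_i\frac d{dt}\|z_i\|^2\le\tau_i^2\|u_i\|^2-\|z_i\|^2$. Therefore
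$$\|z_i^+\|^2-\|z_i\|^2\le(1-e^{-T_s/\tau_i})\big(\tau_i^2\|u_i\|^2-\|z_i\|^2\big).$$
Choose $\vartheta>0$ with $(1+\vartheta)b<1/2$, and put $\hat V_i=\bar V_i+\vartheta\|z_i\|^2/(1-e^{-T_s/\tau_i})$. Then
$$\hat V_i^+-\hat V_i\le y_i^Tu_i+(1+\vartheta)(\tau_i^2+T_s\tau_i)\|u_i\|^2-\vartheta\|z_i\|^2.\tag{20}$$
Define $e_{\mathcal P}$ using $\hat V_i$. The bounds (5), and hence Lemma 2, remain valid with new constants.

Suppose that $\mathcal P$ meets the separation hypothesis of Lemma 3 at a sampling instant. Let $\tilde e$ be the value that $e=e_{\mathcal P}$ would have after one period with inputs $u_i^{in}$ alone. From (20), (10) and Assumption 3,
$$\tilde e^2\le e^2-c_7(\|z\|^2+D_{\mathcal P})+CeX_{\mathcal P}.$$
If $e>0$, then $\tilde e-e\le(\tilde e^2-e^2)/(2e)$. If $e=0$, then $\tilde e=0$.

The node dynamics (3), the map $(\lambda_i,q_i)\mapsto z_i$ and the function $e_{\mathcal P}$ are all globally Lipschitz. Restoring the inputs $u_i^{ex}$ therefore gives $e^+\le\tilde e+CX_{\mathcal P}$. Thus (9) holds with $e^+-e$ in place of $\dot e$.

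Since $\mu_r^+-\mu_r\le W_r(e^+_{\mathcal P_r}-e_{\mathcal P_r})$, inequality (16) holds with $\Phi^+-\Phi$ on the left. Steps 2–4 in the proof of Theorem 1 concern a single instant and apply unchanged. Summing over $k$ proves (a).

(b) Give each active link the weight $\alpha\epsilon/(\beta T_s)$, which satisfies Assumption 3 for small $\epsilon$. In Lemma 4, link the sender to each receiver for one period, and wait for rest after each such period. The received quotas are exactly
$$v_r=\epsilon H_s(I-\epsilon H_s)^{r-1}x .$$
So (14) holds with the ideal curve $q(t)=e^{-H_st}x$. This curve leaves the segment from $x$ to $0$ unless $x$ is an eigenvector of $H_s$. Hence (13) and (11) follow as before.

By (a), under any fixed admissible graph the quotas converge, $z\to0$, and the price gaps across active links vanish. The steps of infinite duration therefore have the same limits as in continuous time. The inequality in (7) also holds for $\bar{\mathcal T}$. The proof of Theorem 3 now applies, with all durations multiples of $T_s$. $\square$

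## References

[1] L. Su, M. Li, V. Gupta, and G. Chesi, "Distributed resource allocation over time-varying balanced digraphs with discrete-time communication," arXiv:1907.13003.

[2] Y. C. Ho, L. Servi, and R. Suri, "A class of center-free resource allocation algorithms," *Large Scale Systems*, vol. 1, 1980.

[3] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," arXiv:1507.07850.

[4] A. V. Proskurnikov and M. Mazo Jr., "Simple synchronization protocols for heterogeneous networks: beyond passivity," arXiv:1703.02937.

[5] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468.

[6] Y. Rabani, A. Sinclair, and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," in *Proc. 39th IEEE Symposium on Foundations of Computer Science*, 1998.

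[7] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, no. 1, 2013.

[8] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM Journal on Control and Optimization*, vol. 49, no. 4, 2011.

[9] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[10] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226.
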